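\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{\mbox{$\square$}\medskip}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\pa}{{\bf pa}}

\title{Nonparametric Priors and the Direction of Arcs\\ in Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study priors for Bayesian networks whose local distributions are not confined to a parametric family. The standard scores for discrete and Gaussian networks rest on two assumptions: the local distributions are independent a priori, and equivalent structures have the same marginal likelihood. We prove that priors with full support on positive densities can satisfy both assumptions if and only if every variable is discrete. The reason is a new characterization of the Dirichlet process. For continuous variables, the second assumption fails even up to a constant factor, for every choice of such priors and every pair of equivalent structures. We then show that, for the usual Gaussian-process priors, it fails completely. When the local densities are drawn independently from these priors, the posterior probability of the true directed graph, and not merely of its equivalence class, tends to one almost surely. This result holds whatever independent priors are given to the equivalent graphs. It requires no noise model and no interventions.
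\end{abstract}

\section{Introduction} \label{sec:intro}

A Bayesian network describes a joint distribution by a directed acyclic graph and one conditional distribution for each node. To learn the graph by Bayes' rule, one needs a prior on these conditional distributions for every candidate graph. Heckerman and Geiger (1995) derived such priors from a few assumptions, chiefly global parameter independence and likelihood equivalence. Their method gives the BDe score for discrete variables and the BGe score for linear Gaussian models. Geiger and Heckerman (2002) remarked that they knew of no other case. In this paper, we determine what happens to the two assumptions when no parametric form is imposed.

Let $X_1,\ldots,X_n$, $n\ge2$, be random variables. Each takes values in a standard Borel space with a reference probability measure, written $dx_i$, that is not a point mass. We call $X_i$ {\em discrete} if this measure is purely atomic, and {\em continuous} if it has no atoms. The densities in our models are positive almost everywhere. A structure $S$ is a directed acyclic graph on the variables, and represents the densities
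\begin{equation} \label{eq:bn}
p({\bf x})=\prod_{i=1}^n p(x_i|\pa_i)
\end{equation}
where $\pa_i$ is the value of the parents of $X_i$. The factors are the {\em local densities}. Two structures are {\em equivalent} if they imply the same conditional independencies. Equivalent structures represent the same set of densities.

Let $S^h$ be the hypothesis that $S$ is the true structure. A prior on the local densities of $S$ induces a prior $\Pi_S$ on $p$. Given a random sample $D=({\bf x}_1,\ldots,{\bf x}_N)$, we have
\begin{equation} \label{eq:ml}
p(S^h|D)\propto p(S^h)\,p(D|S^h), \qquad
p(D|S^h)=\int\prod_{j=1}^N p({\bf x}_j)\ \Pi_S(dp)
\end{equation}
Global parameter independence says that the local densities are independent a priori. Likelihood equivalence says that the marginal likelihood $p(D|S^h)$ is the same for equivalent structures.

Two questions arise. Can both assumptions hold for priors with full support? If not, how much do data reveal about the direction of an arc? We give three answers.
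\begin{enumerate}
\item Both assumptions can hold with full support if and only if all variables are discrete (Theorem~\ref{thm:iff}). Thus, no prior on positive densities gives a nonparametric counterpart of the BGe score.
\item For continuous variables and any independent priors with full support, the log Bayes factor between any two distinct equivalent structures is unbounded (Theorem~\ref{thm:unbounded}).
\item For a large class of priors, including logistic Gaussian processes with product or Mat\'ern covariance, the posterior probability of the true structure tends to one almost surely (Theorems~\ref{thm:ident} and \ref{thm:gp}). The priors for the structures equivalent to it may be arbitrary independent priors.
\end{enumerate}

The first result continues the characterizations of the Dirichlet and normal-Wishart distributions by Geiger and Heckerman (1997, 2002). Those results solve functional equations for a prior density on a finite-dimensional space, a method that is not available here. The Dirichlet distribution and process have also been characterized by neutrality with respect to partitions (Fabius, 1973; Doksum, 1974). We use only two independence statements, one for each direction of an arc.

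The other two results concern causal discovery. Most known theorems that orient arcs within an equivalence class restrict the local distributions, so that equivalent structures no longer represent the same densities. Examples are linear non-Gaussian models (Shimizu et al., 2006), additive-noise models (Hoyer et al., 2009; Peters et al., 2014), which include the Gaussian-process networks of Friedman and Nachman (2000), and conditionally parametric models (Bodik and Chavez-Demoulin, 2023; Mishra and Mitra, 2026). A different proposal is that the independence of a cause and its mechanism is itself asymmetric (Janzing and Sch\"olkopf, 2010; Sch\"olkopf et al., 2012). This asymmetry has been established in special settings, such as deterministic relations (Daniu\v{s}is et al., 2010) and high-dimensional linear relations (Janzing et al., 2010). Guo et al.\ (2023) use independent mechanisms to identify structure from many environments, that is, from many draws of $p$.

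Closest to our work, Mooij et al.\ (2010) and Dhir et al.\ (2024) compare the two directions by marginal likelihood under flexible priors. Dhir et al.\ observe that a tie requires a prior that factors in both directions, and they express the probability of error through a total-variation distance. We show that, for continuous variables, no prior with full support factors in both directions. We also show that the limiting probability of error is zero for standard priors, given a single draw of $p$ and any number of variables. To our knowledge, neither fact was known.

\section{Examples} \label{sec:eg}

Two kinds of prior serve as examples throughout. In the first, all variables are discrete. Choose a positive joint mass function $p_0$ and an effective sample size $\alpha>0$. For each $i$ and each $\pa_i$, obtain the distribution of $X_i$ by normalizing independent gamma variables with shapes $\alpha\,p_0(x_i,\pa_i)$. These are the BDe priors of Heckerman et al.\ (1995). The construction also works for countably many values, where it gives Dirichlet processes (Ferguson, 1973).

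In the second, each variable takes values in $[0,1]$ with Lebesgue measure. Write $y$ for the value of a node and $w$ for the value of its parents. Every positive continuous local density has a unique representation
\begin{equation} \label{eq:logistic}
p(y|w)=\frac{e^{W(w,y)}}{\int e^{W(w,y')}\,dy'}
\end{equation}
with $W$ in the Banach space $C_0$ of continuous functions that satisfy $\int W(w,y)\,dy=0$ for all $w$. A {\em logistic Gaussian-process prior} takes $W=G-\int G\,dy$, where $G$ is a Gaussian process with mean zero and continuous paths (Leonard, 1978; Lenk, 1988; Tokdar et al., 2010). We consider two classes of covariance for $G$. A {\em product covariance} has the form $K_1(w,w')K_2(y,y')$. The squared-exponential covariance is one of these. A {\em Mat\'ern covariance} on $\mathbb{R}^d$ is stationary, with Fourier transform
\begin{equation} \label{eq:matern}
\hat K(\omega)=c\,(\lambda^2+|\omega|^2)^{-s},\qquad c,\lambda>0,\quad s>d/2
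\end{equation}

\section{Assumptions and a Reduction} \label{sec:ass}

In this section, we state the assumptions and reduce every comparison of equivalent structures to the reversal of one arc. The first assumption is due to Spiegelhalter and Lauritzen (1990), and the second is taken from Heckerman and Geiger (1995).

\begin{assumption}[Global Parameter Independence] \label{ass:pi}
For each structure, the local densities in Equation~\ref{eq:bn} are mutually independent under the prior.
\end{assumption}

\begin{assumption}[Likelihood Equivalence] \label{ass:le}
If $S_1$ and $S_2$ are equivalent, then $p(D|S_1^h)=p(D|S_2^h)$ for every sample size and almost every $D$.
\end{assumption}

We measure distances between densities in $L^1$. Because the reference measures are probability measures, a local density is also a joint density for a node and its parents, and the same metric applies to it.

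\begin{assumption}[Full Support] \label{ass:fs}
The prior for each local density gives positive probability to every nonempty open set of local densities.
\end{assumption}

\noindent We do not need prior modularity. The following standard fact, which goes back to Doob (1949), converts statements about marginal likelihoods into statements about priors.

\begin{lemma} \label{lem:doob}
(a) If $p(D|S_2^h)\le C\,p(D|S_1^h)$ for every sample size and almost every $D$, then $\Pi_{S_2}\le C\,\Pi_{S_1}$. (b) If $p$ is drawn from $\Pi_{S_1}$ and the data from $p$, then $p(D|S_2^h)/p(D|S_1^h)$ converges almost surely to the density at $p$ of the part of $\Pi_{S_2}$ that is absolutely continuous with respect to $\Pi_{S_1}$.
\end{lemma}

\pf The corresponding statements for the two laws of the infinite data sequence follow from the monotone class theorem and from martingale convergence. By the law of large numbers, $p$ is almost surely a function of this sequence. Given $p$, the sequence has the same law under both hypotheses. \qed

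\begin{theorem}[Verma and Pearl, 1990] \label{thm:vp}
Two structures are equivalent exactly when they have the same adjacencies and the same v-structures, that is, the same configurations $A\to B\leftarrow C$ with $A$ and $C$ nonadjacent.
\end{theorem}

\noindent The next lemma is a variant of the covered-arc argument of Chickering (1995).

\begin{lemma} \label{lem:reduce}
If $S_1$ and $S_2$ are distinct and equivalent, then there are variables $X$ and $Y$ and a possibly empty set $Z$ of other variables such that $Y$ has parents $Z\cup\{X\}$ in $S_1$, and $X$ has parents $Z\cup\{Y\}$ in $S_2$.
\end{lemma}

\pf Delete nodes that are sinks of both structures until none is left. Each deleted node has the same parents in both structures, and deletion changes no remaining parent set. Thus, the remaining structures are distinct and, by Theorem~\ref{thm:vp}, equivalent. In what remains, let $Y$ be a sink of $S_1$. Let $X$ be its last child in an ordering consistent with $S_2$, and let $Z$ be its other neighbors. Each $V\in Z$ is adjacent to $X$, for otherwise $X\to Y\leftarrow V$ is a v-structure of $S_1$ only. Also, $V$ precedes $X$, and so is a parent of $X$ in $S_2$. Conversely, a parent $V\neq Y$ of $X$ in $S_2$ is adjacent to $Y$, for otherwise $Y\to X\leftarrow V$ is a v-structure of $S_2$ only. \qed

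We write the two factorizations of the density of these variables as
\begin{equation} \label{eq:two}
p(z,x,y)=f(z,x)\,k(y|z,x)=g(z,y)\,\ell(x|z,y)
\end{equation}
Call a prior for this density {\em forward} if $f$ and $k$ are independent, and {\em backward} if $g$ and $\ell$ are independent. The density of the parents of a node does not involve the local density of that node. Consequently, under Assumption~\ref{ass:pi}, $S_1$ induces a forward prior and $S_2$ a backward prior.

\section{Conditioning on the Interaction} \label{sec:int}

The odds ratios between $X$ and $Y$ can be computed from $k$ alone, and also from $\ell$ alone. We can therefore condition on them without disturbing either kind of independence. For a bounded function $\phi(z,x,y)$ and $\delta>0$, let $I(\phi,\delta)$ be the set of positive densities $p$ such that
\[
\|a\,b\,p-e^{\phi}\|_1<\delta
\]
for some positive functions $a(z,x)$ and $b(z,y)$. By truncation, $a$ and $b$ may be taken bounded, so this set is open. It contains every positive density of the form $a\,b\,e^\phi$. Furthermore, the conditions $p\in I(\phi,\delta)$, $k\in I(\phi,\delta)$, and $\ell\in I(\phi,\delta)$ are the same. Thus, a forward prior conditioned on $I(\phi,\delta)$ is forward, with the same law for $f$. Likewise, a backward prior remains backward, with the same law for $g$.

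The following lemma shows what this conditioning does to $p$. It is an elementary relative of stability results for Schr\"odinger potentials (Nutz and Wiesel, 2023).

\begin{lemma} \label{lem:stable}
Let $f$ and $g$ be restricted to compact subsets of $L^1$, and let $\gamma>0$. There is a $\delta>0$ such that, whenever $|\phi|\le1$ and $p\in I(\phi,\delta)$ has its marginals $f,g$ in these sets,
\[
\|p-a\,b\,e^\phi\|_1<\gamma
\]
for some nonnegative $a(z,x)$ and $b(z,y)$ that are bounded for each $z$.
\end{lemma}

\pf By compactness, choose $\eta>0$ so that sets of reference measure at most $3\eta$ have mass less than $\gamma/3$ under every permitted $f$ and $g$. Write $p=a\,b\,r$ with $\|r-e^\phi\|_1<\delta$. For each $z$, let $A(z)$ be a quantile of $a(z,\cdot)$ such that $\{a>A\}$ has measure at most $\eta$ and $\{a\ge A\}$ has measure at least $\eta$. Define $B(z)$ from $b$ in the same way.

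Call $z$ good if $p(z)\le1/\eta$ and $\iint|r-e^\phi|\,dx\,dy\le\eta^2/6$. If $\delta\le\eta^3/6$, the other values of $z$ have measure at most $2\eta$. For good $z$, integration over $\{a\ge A\}\times\{b\ge B\}$ gives
\[
1/\eta\ \ge\ AB\,(\eta^2/e-\eta^2/6)\ \ge\ AB\,\eta^2/6
\]
Now set $a$ to zero where $z$ is not good or $a>A$, and set $b$ to zero where $b>B$. This step changes $abr$ by less than $2\gamma/3$ in $L^1$, and leaves $ab\le6/\eta^3$. Replacing $r$ by $e^\phi$ then costs at most $6\delta/\eta^3$, which is less than $\gamma/3$ for small $\delta$. \qed

\section{The Necessity of the Dirichlet Process} \label{sec:dp}

In this section, $Z$ is empty. We write $f\psi=\int\psi f\,dx$, and use $\Var_f$ and $\Cov_f$ for moments under $f$. Moments without a subscript refer to the prior.

The next theorem needs much less than full support. It asks only that the prior allow weak dependence through a rich set of features of $X$, such as the polynomials on $[0,1]$.

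\begin{theorem} \label{thm:dp}
Let $\Pi$ be both forward and backward. Let $\chi(y)$ be bounded and not almost everywhere constant. Let ${\cal T}$ be a set of bounded functions of $x$ such that no nonzero integrable function is orthogonal to $1$ and to all of ${\cal T}$. Suppose that, for each $\psi\in{\cal T}$, there are arbitrarily small $\epsilon>0$ for which the support of $\Pi$ contains a positive density $a(x)b(y)e^{\epsilon\psi(x)\chi(y)}$. Then either $f$ is nonrandom, or $f(x)\,dx$ is a Dirichlet process and $X$ is discrete.
\end{theorem}

\pf We compute one covariance in two ways. Fix $\psi\in{\cal T}$, and scale so that $|\psi|,|\chi|\le1$. Fix a permitted $\epsilon\le1$, and draw $p$ from $\Pi$ conditioned on $I(\epsilon\psi\chi,\delta)$, an event of positive probability. The separate laws of $f$ and $g$ do not depend on $\epsilon$ or $\delta$, and are tight. By Lemma~\ref{lem:stable}, there is a density $\tilde p=ab\,e^{\epsilon\psi\chi}$, possibly with zeros, such that $\|p-\tilde p\|_1\to0$ in probability as $\delta\to0$.

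Let $|\theta(y)|\le1$, and put $k\theta(x)=\int\theta(y)k(y|x)\,dy$. The conditional density $\tilde k$ is proportional to $b(y)e^{\epsilon\psi(x)\chi(y)}$. Expanding in $\epsilon$ and subtracting the average over $\tilde f$, we obtain
\[
\tilde k\theta(x)=\tilde g\theta+\epsilon\,(\psi(x)-\tilde f\psi)\,\Cov_{\tilde g}(\theta,\chi)+O(\epsilon^2)
\]
uniformly in $x$, with an absolute constant. Also, $\int f\,|k\theta-\tilde k\theta|\,dx\le2\|p-\tilde p\|_1$. Let $f'$ be a copy of $f$ that is independent of $p$. For every $M$,
\[
\int f'\,|k\theta-\tilde k\theta|\,dx\ \le\ 2M\|p-\tilde p\|_1+2\int_{\{f'>Mf\}}f'\,dx
\]
The law of the last term does not depend on $\delta$, and the term vanishes as $M\to\infty$, because $f>0$. Therefore,
\begin{equation} \label{eq:swap}
f'(k\theta)=g\theta+\epsilon\,(f'\psi-f\psi)\,\Cov_g(\theta,\chi)+O(\epsilon^2)+o(1)
\end{equation}
where $o(1)$ is bounded and tends to zero in probability as $\delta\to0$. The same equation holds with the roles of $X$ and $Y$ exchanged.

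Let $F(f)=\prod_{j=1}^Nf\psi_j$ for arbitrary bounded functions $\psi_j$. Because the prior is forward, $(f',f'(k\chi))$ has the law of $(f,g\chi)$. Terms of Equation~\ref{eq:swap} that do not involve $f'$ are uncorrelated with $F(f')$, and so
\[
\Cov(F,g\chi)=\epsilon\ \Cov(F,f\psi)\ \E[\Var_g\chi]+O(\epsilon^2)+o(1)
\]
Because the prior is backward, we may instead replace $g$ by an independent copy. Applying the exchanged form of Equation~\ref{eq:swap} to each factor of $F$, we get
\[
\Cov(F,g\chi)=\epsilon\ \Var(g\chi)\ \sum_{j=1}^N\E\Big[\Cov_f(\psi_j,\psi)\prod_{i\ne j}f\psi_i\Big]+O(\epsilon^2)+o(1)
\]
The two coefficients of $\epsilon$ depend only on the separate laws of $f$ and $g$. Letting $\delta\to0$ and then $\epsilon\to0$ shows that they are equal. With $\kappa=\Var(g\chi)/\E[\Var_g\chi]$ and $\bar f=\E f$, this equality reads
\begin{equation} \label{eq:urn}
(1+N\kappa)\ \E[F\cdot f\psi]=\bar f\psi\ \E F+\kappa\sum_{j=1}^N\E\Big[f(\psi\psi_j)\prod_{i\ne j}f\psi_i\Big]
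\end{equation}
The difference of the two sides is the integral of $\psi$ against an integrable function. It vanishes for $\psi=1$ and for $\psi\in{\cal T}$, and hence for every bounded $\psi$.

If $\kappa=0$, the case $N=1$ gives $\Var(f\psi)=0$ for all $\psi$, so $f$ is nonrandom. Otherwise, put $\alpha=1/\kappa$. Equation~\ref{eq:urn} says that, after a sample $x_1,\ldots,x_N$ from $f$, the next observation has distribution $(\alpha\bar f\,dx+\sum_j\delta_{x_j})/(\alpha+N)$. Blackwell and MacQueen (1973) show that a sequence with this predictive rule is a sample from a Dirichlet process with parameter $\alpha\bar f\,dx$, and that this process is almost surely purely atomic. Since $f>0$, the reference measure is purely atomic. \qed

\noindent Equation~\ref{eq:urn} is a nonparametric form of the linear updating of conjugate priors (Diaconis and Ylvisaker, 1979).

\begin{theorem} \label{thm:iff}
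Priors that satisfy Assumptions~\ref{ass:pi}, \ref{ass:le}, and \ref{ass:fs} exist if and only if every variable is discrete.
\end{theorem}

\pf Given such priors and any two variables $X$ and $Y$, compare the structure whose only arc is $X\to Y$ with its reverse. By Lemma~\ref{lem:doob}(a), they induce the same prior for $p(x,y)$. This prior is forward and backward, and has full support. By Theorem~\ref{thm:dp}, $X$ is discrete.

Conversely, the BDe priors satisfy Assumptions~\ref{ass:pi} and \ref{ass:fs}. Their marginal likelihood is the BDe formula, which is likelihood equivalent (Heckerman et al., 1995). For countably many values, the formula is unchanged when the unobserved values of each variable are merged, so the finite case applies. \qed

\section{Bayes Factors for Equivalent Structures} \label{sec:bf}

One might hope to keep likelihood equivalence up to a constant factor. For continuous variables, even this weaker property fails.

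\begin{theorem} \label{thm:unbounded}
Let $S_1$ and $S_2$ be distinct equivalent structures for continuous variables. Suppose that both priors satisfy Assumption~\ref{ass:pi}, and that the prior for $S_1$ satisfies Assumption~\ref{ass:fs}. Then there is no constant $C$ such that
\[
1/C\ \le\ p(D|S_1^h)\,/\,p(D|S_2^h)\ \le\ C
\]
for every sample size and almost every $D$.
\end{theorem}

\pf Suppose that there is. Lemmas~\ref{lem:doob} and \ref{lem:reduce} give a forward prior $\Pi$ and a backward prior $\Pi'$ with $\Pi/C\le\Pi'\le C\,\Pi$. Let $t(y)$ be the indicator of a set of measure $1/2$, and let $v(z)$ be the probability under $g$ that $t(Y)=1$ given $Z=z$. For fixed $f$, the number $\int v\,dz$ is a continuous nonconstant function of $k$. Hence, $v$ is not almost surely equal to a fixed function under $\Pi$, nor therefore under $\Pi'$. We contradict this fact by conditioning on interactions that oscillate rapidly in $x$.

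Because $X$ is continuous, there are indicators $s_m(x)$ with $\int s_m u\,dx\to\frac12\int u\,dx$ for every integrable $u$. Binary digits are an example. The events $I_m=I(s_mt,1/m)$ have positive probability under both priors. As $\Pi$ is forward, every measurable set ${\cal K}$ satisfies
\begin{equation} \label{eq:tight}
\Pi'(f\notin{\cal K}\mid I_m)\ \le\ C^2\ \Pi(f\notin{\cal K}\mid I_m)\ =\ C^2\ \Pi(f\notin{\cal K})
\end{equation}
Given $\eta>0$, choose a compact ${\cal K}$ for which the right side is at most $\eta$.

Draw $g$ and $g'$ independently from the law of $g$ under $\Pi'$. Independently of these, draw each $\ell_m$ from the law of $\ell$ under $\Pi'(\cdot\mid I_m)$. As $\Pi'$ is backward, both $g\ell_m$ and $g'\ell_m$ have law $\Pi'(\cdot\mid I_m)$. By Equation~\ref{eq:tight} and Fatou's lemma, with probability at least $1-2\eta$ there are infinitely many $m$ for which both have their $(z,x)$ marginals in ${\cal K}$. Fix such an outcome, and keep only these $m$.

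Let $L_m(z,y)=\int s_m(x)\ell_m(x|z,y)\,dx$. By compactness of ${\cal K}$,
\begin{equation} \label{eq:half}
\int g(z,y)\,\big(L_m(z,y)-\tfrac12\big)\,dy\to0\quad\mbox{in }L^1(dz)
\end{equation}
and the same holds for $g'$. By Lemma~\ref{lem:stable}, $\|g\ell_m-a_mb_me^{s_mt}\|_1\to0$ for suitable $a_m,b_m$. Put $\rho_m(z)=\int s_ma_m\,dx/\int a_m\,dx$, with $0/0=1/2$, and
\[
h_t(\rho)=\frac{\rho\,e^t}{\rho\,e^t+1-\rho}
\]
Under $a_mb_me^{s_mt}$, the conditional probability that $s_m=1$ given $(z,y)$ is $h_{t(y)}(\rho_m(z))$. Thus,
\[
\iint g\ |L_m-h_t(\rho_m)|\,dz\,dy\to0
\]
The second factor is bounded and $g>0$, so this limit also holds with $g'$ in place of $g$. Let $v'$ be defined from $g'$. Using Equation~\ref{eq:half} and passing to a subsequence, we find that, for almost every $z$,
\[
v\,h_1(\rho_m)+(1-v)\,h_0(\rho_m)\to\tfrac12,\qquad
v'h_1(\rho_m)+(1-v')\,h_0(\rho_m)\to\tfrac12
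\]
Any limit point $\rho$ of $\rho_m(z)$ therefore lies in $(0,1)$, where $h_1(\rho)>h_0(\rho)$. It follows that $v(z)=v'(z)$.

Thus, two independent copies of $v$ agree with probability at least $1-2\eta$ for every $\eta$. Hence, $v$ is nonrandom under $\Pi'$, a contradiction. \qed

\section{The Identification of Structure} \label{sec:ident}

Theorem~\ref{thm:unbounded} says that some data sets give strong evidence about the direction of an arc. We now give conditions under which almost every large data set does so, in favor of the true direction. All variables take values in $[0,1]$. The following two assumptions concern a prior for the function $W\in C_0$ in Equation~\ref{eq:logistic}, and we impose them on the true structure only.

\begin{assumption}[Absolute Continuity] \label{ass:ac}
The zero set of every nonzero real-analytic function on $C_0$ has probability zero.
\end{assumption}

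\noindent In finite dimensions, any prior with a density has this property.

The second assumption says, roughly, that the fine detail of a local density varies with each parent by an amount comparable to its size. The case to keep in mind is
\begin{equation} \label{eq:series}
W(w,y)=\sum_m\sigma_m\Psi_m(w)\,e_m(y)
\end{equation}
where the $e_m$ are orthonormal with mean zero, and the random functions $\Psi_m$ are independent and identically distributed. We need this form only approximately, and one term at a time. For a measure $\nu$, we write $\nu\Psi=\int\Psi\,d\nu$.

\begin{assumption}[Fine-Scale Dependence] \label{ass:fine}
Let $X$ be any parent, and write $w=(z,x)$. There are probability measures $\pi_1,\pi_2$ for $w$ with the same marginal $\pi_0$ for $z$, numbers $\sigma_m>0$, and functions $e_m(y)$ of mean zero and $L^2$ norm one that tend weakly to zero. For each $m$, there are continuous functions $W_m$, $\Delta_m$, and $\Psi_m(w)$, determined by $W$, such that:
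\begin{enumerate}
\item[(a)] $W=W_m+\sigma_m\Delta_m$, the pair $(\Delta_m,\Psi_m)$ is independent of $W_m$, and $\iint W_m\,e_m\,dy\,d\pi_j=0$ for $j=1,2$;
\item[(b)] $\|\sigma_m\Delta_m\|_\infty\to0$ and $\sup_w\|\Delta_m(w,\cdot)-\Psi_m(w)e_m\|_2\to0$ in probability;
\item[(c)] $\Psi_m$ converges in law, for the uniform norm, to some $\Psi$ with $\E\|\Psi\|_\infty^2<\infty$ and $\Var(\pi_1\Psi-\pi_2\Psi)>0$.
\end{enumerate}
\end{assumption}

\noindent We verify both assumptions for our examples in Section~\ref{sec:gp}.

\begin{theorem} \label{thm:singular}
Let $\Pi$ be a forward prior under which $f$ is positive and continuous, and the prior for $k$ satisfies Assumptions~\ref{ass:ac} and \ref{ass:fine}. Then $\Pi$ is singular with respect to every backward prior.
\end{theorem}

\noindent The idea is that fine detail of $k$ appears in both $g$ and $\ell$, and makes them dependent at arbitrarily small scales. No absolutely continuous change of prior can remove such dependence. This use of weak limits follows R\'enyi's (1963) notion of stable convergence.

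\medskip
\pf Define a function of $g$ and two functions of $\ell$ by
\[
U_m=\frac1{\sigma_m}\iint e_m\log g\ dy\,d\pi_0,\qquad
V_{mj}=\frac1{\sigma_m}\iint e_m\log\ell\ dy\,d\pi_j
\]
Give them the value zero when $g$, respectively $\ell$, has no positive continuous version. Under $\Pi$, the function $\log p-W$ does not depend on $y$. Hence, by (a) and (b),
\begin{equation} \label{eq:sum}
U_m+V_{mj}=\pi_j\Psi_m+o(1)
\end{equation}
where $o(1)$ tends to zero in $\Pi$-probability.

{\em Step 1: An expansion of $U_m$.} Pass to a subsequence along which the probability measures $e_m^2\,dy$ converge weakly to some $\rho$. Associate with $p$ the probability measure
\begin{equation} \label{eq:q}
q(dz,dx)=\Big(\int\ell(x|z,y)\,\rho(dy)\Big)\,dx\ \pi_0(dz)
\end{equation}
Let $p_m$ be the density built from $f$ and $W_m$, and let $R_m$ be the value of $U_m$ at $p_m$. We claim that
\begin{equation} \label{eq:expand}
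U_m=R_m+q\Psi_m+o(1)
\end{equation}
For fixed $f$, the derivative of $\log g(z,y)$ with respect to $W$ in the direction $\Delta$ is
\begin{equation} \label{eq:deriv}
\int\ell(x|z,y)\Big[\Delta(z,x,y)-\int\Delta(z,x,y')\,k(y'|z,x)\,dy'\Big]dx
\end{equation}
We obtain $U_m-R_m$ by taking $\Delta=\Delta_m$, integrating against $e_m\,dy\,d\pi_0$, and averaging over the segment from $W_m$ to $W$. By (b), the functions $k$ and $\ell$ along this segment approach those at $W$ uniformly. Also, $\sup_w\|\Delta_m(w,\cdot)\|_2$ is bounded in probability. By the Cauchy--Schwarz inequality, we may therefore use the $k$ and $\ell$ of $W$, and replace $\Delta_m$ by $\Psi_me_m$, at a cost of $o(1)$.

After this replacement, the inner integral in Equation~\ref{eq:deriv} tends to zero uniformly, because $e_m$ tends weakly to zero and the functions $k(\cdot|w)$ form a compact set. What remains is $\iiint\Psi_m\,\ell\,e_m^2\,dx\,dy\,d\pi_0$. Since $\ell$ is uniformly continuous, $\int\ell\,e_m^2\,dy\to\int\ell\,d\rho$ uniformly in $(z,x)$. Equation~\ref{eq:expand} follows.

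{\em Step 2: Weak limits under $\Pi$.} For uniformly bounded random variables $T_m$, write $T_m\rightharpoonup T(p)$ if $\E[H(p)T_m]\to\E[H(p)T(p)]$ for all integrable $H$. Every such sequence has a convergent subsequence. By a diagonal argument, we may assume that $e^{itR_m}\rightharpoonup r_t(p)$ for every rational $t$. Let $\Phi(\nu)=\E\,e^{i\nu\Psi}$ for signed measures $\nu$. We claim that
\begin{equation} \label{eq:limits}
\begin{split}
e^{itU_m}&\rightharpoonup r_t\,\Phi(tq)\\
e^{itV_{mj}}&\rightharpoonup\bar r_t\,\Phi(t\pi_j-tq)\\
e^{it(U_m+V_{mj})}&\rightharpoonup\Phi(t\pi_j)
\end{split}
\end{equation}
It suffices to test with bounded $H$ that are continuous in the uniform norm. Let $q_m$ be the measure associated with $p_m$, and define $\Phi_m$ from $\Psi_m$ as we defined $\Phi$ from $\Psi$. In probability, $p_m\to p$ uniformly and $q_m\to q$ in total variation. By (c), the norms $\|\Psi_m\|_\infty$ are tight, and $\Phi_m(tq_m)\to\Phi(tq)$ in probability. Using Equation~\ref{eq:expand} and the independence of $\Psi_m$ and $(f,W_m)$, we obtain
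\begin{eqnarray*}
\E[H(p)\,e^{itU_m}]&=&\E[H(p_m)\,e^{itR_m}e^{itq_m\Psi_m}]+o(1)\\
&=&\E[H(p_m)\,e^{itR_m}\Phi_m(tq_m)]+o(1)\\
&=&\E[H(p)\,\Phi(tq)\,e^{itR_m}]+o(1)
\end{eqnarray*}
This proves the first limit. The other two follow in the same way from Equation~\ref{eq:sum} and from $V_{mj}=-R_m+(\pi_j-q)\Psi_m+o(1)$.

{\em Step 3: Comparison with a backward prior.} Let $\Pi'$ be backward. Along a further subsequence, $e^{itU_m}$ and $e^{itV_{mj}}$ also have weak limits under $\Pi'$, for all rational $t$. These limits are functions of $g$ and of $\ell$, respectively. Testing with products $H_1(g)H_2(\ell)$ shows that, under $\Pi'$, the weak limit of $e^{it(U_m+V_{mj})}$ is their product.

Suppose that $\Pi$ and $\Pi'$ are not singular. Then they are mutually absolutely continuous on some set $\Omega$ of positive probability, and weak limits under the two priors agree almost everywhere on $\Omega$. Thus, almost everywhere on $\Omega$, Equation~\ref{eq:limits} gives
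\[
|r_t|^2\,\Phi(tq)\,\Phi(t\pi_j-tq)=\Phi(t\pi_j),\qquad j=1,2
\]
for all rational $t$. Eliminating $r_t$, we get the functional equation
\[
\Phi(t\pi_1-tq)\,\Phi(t\pi_2)=\Phi(t\pi_2-tq)\,\Phi(t\pi_1)
\]
For fixed $q$, both sides are characteristic functions in $t$. Equating their variances, we find that $\Cov(\pi_1\Psi-\pi_2\Psi,\,q\Psi)=0$. That is,
\begin{equation} \label{eq:null}
q\psi=0\ \mbox{ almost everywhere on }\Omega
\end{equation}
where $\psi(w)=\Cov(\pi_1\Psi-\pi_2\Psi,\,\Psi(w))$ is a fixed continuous function.

{\em Step 4: The event $q\psi=0$ has probability zero.} Fix $f$. The number $q\psi$ is a real-analytic function of $W$, because it is built from exponentials, integrals, and quotients of positive continuous functions. We show that this function is not identically zero.

By (c), $\pi_1\psi-\pi_2\psi>0$, so some $\pi_j\psi$ is nonzero. Changing the sign of $\psi$ if necessary, we have $\int\max_x\psi(z,x)\,\pi_0(dz)>0$. Let $J$ be an interval with $\rho(J)$ small, and let $\beta(y)$ be a continuous density that vanishes outside $J$. Consider the positive continuous local density
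\[
k(y|w)=u(w)+(1-u(w))\,\beta(y),\qquad u=\tfrac12\,e^{\tau(\psi-\|\psi\|_\infty)}
\]
For $y\notin J$, the density $\ell(x|z,y)$ is proportional to $f(z,x)e^{\tau\psi(z,x)}$. Hence, $\int\psi\,\ell\,dx\to\max_x\psi(z,x)$ as $\tau\to\infty$. By Equation~\ref{eq:q}, $q\psi>0$ when $\rho(J)$ is small and $\tau$ is large.

By Assumption~\ref{ass:ac} and the independence of $f$ and $W$, it follows that $\Pi(q\psi=0)=0$. This contradicts Equation~\ref{eq:null}. \qed

To pass from equivalent structures to all structures, we need the hypotheses for inequivalent structures to be mutually exclusive, as they are in Heckerman and Geiger (1995).

\begin{assumption}[Faithfulness] \label{ass:faith}
For each structure $S$, almost every density under $\Pi_S$ satisfies only the conditional independencies that $S$ implies.
\end{assumption}

\begin{theorem} \label{thm:ident}
Suppose that the priors for all structures satisfy Assumption~\ref{ass:pi}. Let $S$ be a structure with $p(S^h)>0$ whose local priors satisfy Assumptions~\ref{ass:ac} and \ref{ass:fine}. Draw $p$ from $\Pi_S$ and the data from $p$. Then, almost surely,
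\[
p(D|S'^h)\,/\,p(D|S^h)\to0
\]
for every structure $S'\ne S$ equivalent to $S$. If Assumption~\ref{ass:faith} also holds, then $p(S^h|D)\to1$ almost surely.
\end{theorem}

\pf Let $S'\ne S$ be equivalent to $S$, and take $X,Y,Z$ from Lemma~\ref{lem:reduce}. By Theorem~\ref{thm:singular}, the two structures induce singular priors for $p(z,x,y)$. Thus, $\Pi_S$ and $\Pi_{S'}$ are singular. If $S'$ is not equivalent to $S$, the same is true by Assumption~\ref{ass:faith}. In both cases, the Bayes factor tends to zero by Lemma~\ref{lem:doob}(b). There are finitely many structures, so the last claim follows from Equation~\ref{eq:ml}. \qed

\section{Verification for Gaussian-Process Priors} \label{sec:gp}

We say that a Gaussian process has full support if the support of its law is the whole space of continuous functions. This holds exactly when its integral against every nonzero signed measure has positive variance (e.g., Bogachev, 1998). In particular, it holds for the squared-exponential and Mat\'ern covariances, whose Fourier transforms are positive.

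\begin{theorem} \label{thm:gp}
Let the local densities have independent logistic Gaussian-process priors with full support. Then Assumptions~\ref{ass:ac} and \ref{ass:faith} hold. If each covariance is a product covariance or a Mat\'ern covariance, then Assumption~\ref{ass:fine} holds as well.
\end{theorem}

\pf {\em Absolute continuity.} Expansion in an orthonormal basis of the Cameron--Martin space gives $W=\sum_m\zeta_m\varphi_m$. Here, the $\zeta_m$ are independent standard normal variables, and the $\varphi_m$ span a dense subspace of $C_0$. Let $F$ be analytic and nonzero. At each zero of $F$, some iterated derivative along the $\varphi_m$ is nonzero. Taking one of least order, we see that the zeros lie in countably many sets $\{F_1=0,\ \partial_mF_1\ne0\}$, where $F_1$ is $F$ or one of these derivatives. Such a set meets every line parallel to $\varphi_m$ in a countable set. It has probability zero by Fubini's theorem.

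{\em Faithfulness.} A conditional independence is an identity $p(a,b,c)p(c)=p(a,c)p(b,c)$. Suppose that $S$ does not imply it. Meek (1995) shows that some positive distribution for binary variables factors according to $S$ and violates it. Spread the two values of each variable uniformly over the two halves of $[0,1]$, and approximate the local densities by continuous ones. We obtain functions $W$, one for each node, for which the identity fails at some point. The difference of the two sides at that point is analytic in each of these functions. Replace them one at a time by draws from their priors. By Assumption~\ref{ass:ac}, the difference almost surely remains nonzero. (See Boeken et al., 2024, for related results.)

{\em Product covariance.} The process $W$ has covariance $K_1(w,w')K_2^0(y,y')$, where $K_2^0$ is $K_2$ centered in each argument. By full support, $K_2^0$ has infinitely many positive eigenvalues $\sigma_m^2$. The corresponding orthonormal eigenfunctions $e_m$ are continuous, have mean zero, and tend weakly to zero. By Mercer's theorem, $\|\sigma_me_m\|_\infty\to0$. Put
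\[
\Psi_m(w)=\frac1{\sigma_m}\int W(w,y)\,e_m(y)\,dy,\qquad\Delta_m=\Psi_me_m
\]
Each $\Psi_m$ is Gaussian with covariance $K_1$. It is uncorrelated with $W_m=W-\sigma_m\Delta_m$, and hence independent of it. Thus, (a) and (b) hold. Let $\pi_1$ and $\pi_2$ be point masses that differ only in $x$. Then (c) holds by full support.

{\em Mat\'ern covariance.} Let $\pi_1$ and $\pi_2$ have distinct smooth densities $u_1$ and $u_2$, with compact support in the open cube and the same marginal for $z$. Let $\beta\ne0$ be smooth with compact support in $(0,1)$, and let $e_m$ be the derivative of $\beta(y)\sin my$, scaled to have norm one. These functions have mean zero, are uniformly bounded, and tend weakly to zero. Put $\sigma_m^2=\hat K(0,m)$, where the last coordinate is the frequency for $y$, so that $\sigma_m\to0$. Define
\[
\xi_{mj}=\frac1{\sigma_m}\iint W\,u_j\,e_m\,dw\,dy
\]
The function $u_je_m$ is a combination, with bounded coefficients, of fixed test functions multiplied by $e^{\pm imy}$. By Equation~\ref{eq:matern}, the ratio $\hat K(\omega\pm(0,m))/\sigma_m^2$ tends to one for each $\omega$, and is at most a constant times $(1+|\omega|)^{2s}$. Fourier inversion and dominated convergence therefore give
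\[
\Cov(\xi_{mj},W(w,y))=\sigma_m\,\big(u_j(w)\,e_m(y)+o(1)\big)
\]
uniformly in $(w,y)$. In particular, the covariance matrix $\Gamma_m$ of $\xi_m=(\xi_{m1},\xi_{m2})$ converges to the invertible matrix $\Gamma=(\int u_iu_j\,dw)$. Put
\[
\sigma_m\Delta_m=\E[W\mid\xi_m],\qquad\Psi_m=\sum_{j=1}^2(\Gamma_m^{-1}\xi_m)_j\,u_j
\]
Gaussian regression gives (a) and (b). The $\Psi_m$ converge in law to a Gaussian $\Psi$ for which $(\pi_1\Psi,\pi_2\Psi)$ has covariance $\Gamma$, which gives (c). \qed

Gaussianity is not essential. The proof of absolute continuity uses only independent coefficients that have densities. Also, Assumption~\ref{ass:fine} is immediate for any uniformly convergent series of the form in Equation~\ref{eq:series} with continuous terms, provided that $\|\sigma_me_m\|_\infty\to0$ and the common law of the $\Psi_m$ satisfies (c).

\section{Discussion}

Heckerman and Geiger (1995) note that their assumptions leave a single effective sample size for all discrete variables. Equation~\ref{eq:urn} extends this constraint to every feature of an arbitrary variable. A random density for a continuous variable can not be equally uncertain at all scales, and this is why likelihood equivalence fails. Under the priors of Theorem~\ref{thm:gp}, the failure is extreme. The joint law of $g$ and $\ell$ is singular with respect to the product of their separate laws. Thus, the distribution of an effect has infinite mutual information with the reversed mechanism, whereas the distribution of a cause has none with the true mechanism.

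Theorem~\ref{thm:ident} does not hold without some condition such as fine-scale dependence. For $X\to Y$, take $f\propto e^{B_1(x)}$ and $k\propto e^{B_2(y)+G(x,y)}$. Here, $B_1$ and $B_2$ are Brownian motions, $G$ has an isotropic squared-exponential covariance, and the three are independent. Use the mirror image of this prior for $X\leftarrow Y$. Up to a constant,
\[
\log p=B_1(x)-\log\int e^{B_2(y')+G(x,y')}\,dy'+B_2(y)+G(x,y)
\]
The second term is smooth in $x$ and independent of $B_1$. By the Cameron--Martin theorem, deleting it and renormalizing does not change the null sets of the law of $p$. What remains has a symmetric law. Hence, the priors for the two directions are mutually absolutely continuous. By Lemma~\ref{lem:doob}(b), the Bayes factor has a finite positive limit, although by Theorem~\ref{thm:unbounded} its logarithm is unbounded over data sets.

Finally, Theorem~\ref{thm:ident} holds for almost every density under the prior of the true structure. It can not hold for every density, because equivalent structures represent the same ones. It gives no rate of convergence, and no guarantee when the true mechanisms are atypical of their prior. In practice, then, a nonparametric score that assumes parameter independence takes a position on the direction of reversible arcs. A user who reads arcs causally can make use of this evidence. A user who reads them only as statements of independence should compare equivalence classes.

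\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Blackwell, D. and MacQueen, J. (1973). Ferguson distributions via P\'olya urn schemes. {\em Annals of Statistics}, 1:353--355.
\item Bodik, J. and Chavez-Demoulin, V. (2023). Identifiability of causal graphs under nonadditive conditionally parametric causal models. arXiv:2303.15376.
\item Boeken, P., Forr\'e, P., and Mooij, J. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.
\item Bogachev, V. (1998). {\em Gaussian Measures}. American Mathematical Society.
\item Chickering, D. (1995). A transformational characterization of equivalent Bayesian network structures. In {\em Uncertainty in Artificial Intelligence}.
\item Daniu\v{s}is, P., Janzing, D., Mooij, J., Zscheischler, J., Steudel, B., Zhang, K., and Sch\"olkopf, B. (2010). Inferring deterministic causal relations. In {\em Uncertainty in Artificial Intelligence}.
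\item Dhir, A., Power, S., and van der Wilk, M. (2024). Bivariate causal discovery using Bayesian model selection. In {\em International Conference on Machine Learning}.
\item Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. {\em Annals of Statistics}, 7:269--281.
\item Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. {\em Annals of Probability}, 2:183--201.
\item Doob, J. (1949). Application of the theory of martingales. In {\em Le Calcul des Probabilit\'es et ses Applications}, 23--27. CNRS.
\item Fabius, J. (1973). Two characterizations of the Dirichlet distribution. {\em Annals of Statistics}, 1:583--587.
\item Ferguson, T. (1973). A Bayesian analysis of some nonparametric problems. {\em Annals of Statistics}, 1:209--230.
\item Friedman, N. and Nachman, I. (2000). Gaussian process networks. In {\em Uncertainty in Artificial Intelligence}.
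\item Geiger, D. and Heckerman, D. (1997). A characterization of the Dirichlet distribution through global and local parameter independence. {\em Annals of Statistics}, 25:1344--1369.
\item Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. {\em Annals of Statistics}, 30:1412--1440. arXiv:2105.03248.
\item Guo, S., T\'oth, V., Sch\"olkopf, B., and Husz\'ar, F. (2023). Causal de Finetti: On the identification of invariant causal structure in exchangeable data. In {\em Advances in Neural Information Processing Systems}.
\item Heckerman, D. and Geiger, D. (1995). Likelihoods and parameter priors for Bayesian networks. Revised 2021, arXiv:2105.06241.
\item Heckerman, D., Geiger, D., and Chickering, D. (1995). Learning Bayesian networks: The combination of knowledge and statistical data. {\em Machine Learning}, 20:197--243.
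\item Hoyer, P., Janzing, D., Mooij, J., Peters, J., and Sch\"olkopf, B. (2009). Nonlinear causal discovery with additive noise models. In {\em Advances in Neural Information Processing Systems}.
\item Janzing, D., Hoyer, P., and Sch\"olkopf, B. (2010). Telling cause from effect based on high-dimensional observations. In {\em International Conference on Machine Learning}.
\item Janzing, D. and Sch\"olkopf, B. (2010). Causal inference using the algorithmic Markov condition. {\em IEEE Transactions on Information Theory}, 56:5168--5194.
\item Lenk, P. (1988). The logistic normal distribution for Bayesian, nonparametric, predictive densities. {\em Journal of the American Statistical Association}, 83:509--516.
\item Leonard, T. (1978). Density estimation, stochastic processes and prior information. {\em Journal of the Royal Statistical Society B}, 40:113--146.
\item Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In {\em Uncertainty in Artificial Intelligence}.
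\item Mishra, S. and Mitra, U. (2026). On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942.
\item Mooij, J., Stegle, O., Janzing, D., Zhang, K., and Sch\"olkopf, B. (2010). Probabilistic latent variable models for distinguishing between cause and effect. In {\em Advances in Neural Information Processing Systems}.
\item Nutz, M. and Wiesel, J. (2023). Stability of Schr\"odinger potentials and convergence of Sinkhorn's algorithm. {\em Annals of Probability}, 51:699--722.
\item Peters, J., Mooij, J., Janzing, D., and Sch\"olkopf, B. (2014). Causal discovery with continuous additive noise models. {\em Journal of Machine Learning Research}, 15:2009--2053.
\item R\'enyi, A. (1963). On stable sequences of events. {\em Sankhy\=a A}, 25:293--302.
\item Sch\"olkopf, B., Janzing, D., Peters, J., Sgouritsa, E., Zhang, K., and Mooij, J. (2012). On causal and anticausal learning. In {\em International Conference on Machine Learning}.
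\item Shimizu, S., Hoyer, P., Hyv\"arinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. {\em Journal of Machine Learning Research}, 7:2003--2030.
\item Spiegelhalter, D. and Lauritzen, S. (1990). Sequential updating of conditional probabilities on directed graphical structures. {\em Networks}, 20:579--605.
\item Tokdar, S., Zhu, Y., and Ghosh, J. (2010). Bayesian density regression with logistic Gaussian process and subspace projection. {\em Bayesian Analysis}, 5:319--344.
\item Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In {\em Uncertainty in Artificial Intelligence}.
\end{list}

\end{document}
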